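\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{An integral test for partial stability of stochastic systems with semidefinite Lyapunov functions, with application to rotating rigid bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study asymptotic stability in probability with respect to a part of the variables for It\^o equations that admit a function $V$ with $\LL V\le0$. A theorem of Zuyev and Vasylieva is extended to unbounded solutions and to functions $V$ that are definite in only some of the variables of interest. The other variables of interest are assumed to be forced at most by a power of $V$ and to have power-like Lyapunov functions. We prove that asymptotic stability holds if $\int V^s\,dt$ is small in probability for small initial data, with an explicit exponent $s$. Under a matching lower estimate and a nondegeneracy condition on the forcing, the same test is necessary, even for stability alone. No rate of decay of $V$ is prescribed. The results are applied to stability by the first approximation and to a satellite under a random axial torque.
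\end{abstract}

\section{Introduction}

Many mechanical systems can be stabilized only with respect to a part of their coordinates. The deterministic theory of this problem is presented in the monographs~\cite{RO87,Vo98}.

For systems with noise, invariance principles go back to Kushner~\cite{Ku68}. Later versions are given in~\cite{Mao99,Su15,ZLMW24}. The papers~\cite{IM10,Ig13} contain theorems of the Barbashin--Krasovskii type for an equilibrium. Zuyev and Vasylieva~\cite[Theorem~1]{ZV19} consider an invariant set $\{y=0\}$. They obtain its asymptotic stability in probability when the solutions are bounded, $V$ is positive definite and decrescent in the whole vector $y$, $\LL V\le0$, and no solution with $y\ne0$ stays in $\{\LL V=0\}$.

For ordinary differential equations the definiteness of $V$ can be dropped. It suffices that the equilibrium be asymptotically stable relative to the largest invariant subset of $\{\dot V=0\}$, see~\cite{IKO96}. Reduction principles for It\^o equations are studied in~\cite{St01,SS02}. The deterministic statement does not carry over in general: as recalled in~\cite{MNGPT26}, a cascade of stable stochastic systems may lose stability. That paper gives sufficient conditions for robustness in terms of strict Lyapunov functions. The work~\cite{FS24} treats invariant sets that attract exponentially.

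Sharp results are known for equations with a given non-random fading input. The paper~\cite{ACR13} covers state-independent noise, and~\cite{AL23} covers convergence in mean square. The closest antecedent of our test is due to Berkolaiko and Rodkina~\cite{BR06}. For scalar difference equations, they relate almost sure convergence to the moments of a multiplicative noise and to the decay of the input. We know of no exact criterion for an input that is produced by the system itself and is controlled only through $\LL V\le0$.

The aim of this paper is to give such a criterion. We write $y=(\xi,\eta)$ and require $V$ to be definite in $\xi$ only. If $\eta$ is absent, Theorem~1(a) replaces the boundedness assumption of~\cite{ZV19} by a condition that is necessary. This part is elementary. The main contribution is in parts~(b) and~(c). If $\eta$ is forced at most by a power of $V$ and has power-like Lyapunov functions, smallness of one integral $\int V^s\,dt$ implies asymptotic stability. With a matching lower estimate and nondegenerate forcing, this condition is also necessary, so borderline cases are decided too. All the variables may be coupled and noisy, and neither $\xi$ nor $\eta$ has to decay exponentially.

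Several tools are borrowed. Replacing boundedness by non-evanescence is a familiar idea for Markov processes~\cite{MT93}, and our convergence argument is of the Robbins--Siegmund type~\cite{RS71}. Homogeneous eigenfunctions, and their correction by eigenfunctions of a neighbouring degree, come from~\cite{AOP86,BS88}. We construct them as in~\cite{Ke73,GL16}. The step that makes the test exact is the observation that a small power of $V$ absorbs every error caused by the variation of $V$.

Section~2 contains the definitions and Section~3 the main result. Section~4 derives its hypotheses from the first approximation and discusses analytic systems. Section~5 is devoted to a rotating rigid body.

\section{Partial stability and the integral test}

We consider the It\^o system
\begin{equation}\label{sys}
dx=f(x)\,dt+\sigma(x)\,dW(t),\qquad x\in\R^n,
\end{equation}
with locally Lipschitz coefficients and a standard $k$-dimensional Wiener process $W$. Probability and expectation for the solution starting at $x$ are denoted by $P_x$ and $\E_x$. For $C^2$ functions we put
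$$
\LL F=f^T\nabla F+\tfrac12\operatorname{tr}(\sigma^T\nabla^2F\,\sigma),\qquad
\Gamma(F,G)=(\sigma^T\nabla F)^T\sigma^T\nabla G,
$$
and $\Gamma F=\Gamma(F,F)$. Thus $\LL(FG)=F\LL G+G\LL F+\Gamma(F,G)$.

\begin{definition}
A nonempty set is forward invariant if every solution starting in it almost surely remains in it as long as the solution exists.
\end{definition}

We fix a closed forward invariant state space $X$; in~\cite{ZV19}, $X=\R^n$. Let $x=(y,z)$ and $y=(\xi,\eta)$, where $\eta\in\R^l$ and $l\ge0$. The rows of $f$ and $\sigma$ corresponding to $\eta$ form $f_\eta$ and $\sigma_\eta$. We assume that $M=\{x\in X\,|\,y=0\}$ is nonempty and put
$$
D_r=\{x\in X\,|\,|y|\le r\},\qquad \tau_r=\inf\{t\ge0\,|\,|y(t)|\ge r\}.
$$
Our standing assumption is that, for some $R>0$, solutions do not explode before $\tau_R$. We abbreviate $D=D_R$ and $\tau=\tau_R$. The component $z(t)$ may be unbounded.

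\begin{definition}
The set $M$ is stable in probability if $\sup_{x\in D_\delta}P_x\{\tau_r<\infty\}\to0$ as $\delta\to0$, for each $r>0$. It is asymptotically stable in probability if, in addition, $\inf_{x\in D_\delta}P_x\{\lim_{t\to\infty}y(t)=0\}\to1$ as $\delta\to0$.
\end{definition}

These are the notions used in~\cite{ZV19}. Given a function $V\ge0$ and a number $s>0$, let
$$
J_r=\int_0^{\tau_r}V(x(t))^s\,dt,\qquad J=J_R .
$$

\begin{definition}
Condition $(T_s)$ holds if $\sup_{x\in D_\delta}P_x\{J>\varepsilon\}\to0$ as $\delta\to0$, for each $\varepsilon>0$.
\end{definition}

Decreasing $R$ preserves $(T_s)$. If $M$ is stable in probability, then $(T_s)$ does not depend on $R$, because $J=J_r$ on $\{\tau_r=\infty\}$.

As usual, $\mathcal K$ is the class of continuous strictly increasing functions on $[0,\infty)$ that vanish at zero. The letters $c$ and $C$ stand for positive constants that do not depend on $x$ and may change from line to line.

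\section{Main result}

Let $V$ be of class $C^2$ near $D$, and suppose that on $D$:
\begin{itemize}
\item[1)] $\alpha_1(|\xi|)\le V(x)\le\alpha_2(|\xi|)$ with $\alpha_1,\alpha_2\in\mathcal K$;
\item[2)] $\LL V(x)\le0$.
\end{itemize}

For $l\ge1$ we also need assumptions on $\eta$. Fix $\mu,m,p>0$, $\theta\in(0,p)$ and $\kappa\ge0$, and put
$$
w=\mu V^m,\qquad u=\eta/w\ \ (\xi\ne0),\qquad \mathcal O=\{x\in D\,|\,|\eta|>w\}.
$$
We say that $F$ has \emph{order} $q$ if it is of class $C^2$ near $\mathcal O$ and satisfies on $\mathcal O$
$$
c|\eta|^q\le F\le C|\eta|^q,\qquad |\LL F|\le C|\eta|^{q+\kappa},\qquad \Gamma F\le C|\eta|^{2q+\kappa}.
$$
Such a function may depend on all the variables. For $H\in C^2(\R^l)$ let
$$
\mathcal AH=w\,f_\eta^T\nabla H(u)+\tfrac12\operatorname{tr}\big(\sigma_\eta^T\nabla^2H(u)\sigma_\eta\big).
$$
The assumptions are as follows:
\begin{itemize}
\item[3)] $|f_\eta|\le C(|\eta|+w)^{1+\kappa}$ and $\|\sigma_\eta\|^2\le C(|\eta|+w)^{2+\kappa}$ on $D$;
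\item[4)] there are functions $\Phi$ of order $p-\theta$ and $\Psi$ of order $p$ such that, on $\mathcal O$,
$$
\LL\Phi\le-c|\eta|^{p-\theta+\kappa},\qquad \LL\Psi\le Cw^\theta|\eta|^{p-\theta+\kappa};
$$
\item[5)] there is a function $\Psi_*$ of order $p$ with $\LL\Psi_*\ge-Cw^\theta|\eta|^{p-\theta+\kappa}$ on $\mathcal O$;
\item[6)] for each $K>0$ there are $r\in(0,R]$ and $H\in C^2(\R^l)$ such that $\mathcal AH\ge w^{2+\kappa}$ at all points of $D_r$ with $\xi\ne0$ and $|u|\le K$.
\end{itemize}

Here $w$ measures the forcing of $\eta$. On $\{\xi=0\}$, the functions $\Phi$ and $\Psi$ are a strict and a weak Lyapunov function of the reduced system, and 5) is the matching lower estimate. Condition~6) says that the forcing really has size $w$. Conditions 3) and 6) do not depend on $\mu$. Given 3), condition 6) holds whenever
\begin{equation}\label{nondeg}
|\sigma_\eta^Tv|^2\ge c\,w^{2+\kappa}\quad\text{on $D$ for some fixed }v\in\R^l .
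\end{equation}
Indeed, one can take a multiple of $\exp(\gamma v^Tu)$ with large $\gamma$ as $H$.

\begin{theorem}\label{main}
Let conditions 1) and 2) hold.
\begin{itemize}
\item[(a)] If $l=0$, then $M$ is asymptotically stable in probability if and only if, for some $r\in(0,R]$:
\begin{itemize}
\item[(i)] none of the sets $\{x\in D_r\,|\,V=v,\ \LL V=0,\ \Gamma V=0\}$, $v>0$, contains a closed forward invariant set;
\item[(ii)] $P_x\{\tau_r=\infty,\ |z(t)|\to\infty,\ \lim_{t\to\infty}V(x(t))>0\}=0$ for all $x\in D_r$.
\end{itemize}
\item[(b)] If $l\ge1$ and 3), 4) hold, then $(T_s)$ with $s=m(p+\kappa)$ implies that $M$ is asymptotically stable in probability.
\item[(c)] If $l\ge1$ and 3)--6) hold, then stability in probability of $M$, its asymptotic stability in probability, and $(T_s)$ with $s=m(p+\kappa)$ are equivalent. Moreover, let $a=\min\{1/2,m\theta\}$. For each sufficiently small $r$ there are $c,C>0$ such that, for all $x\in D_r$,
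\begin{equation}\label{two}
c\big(|\eta|^p+\E_xJ_r\big)-CV^a\le P_x\{\tau_r<\infty\}\le C\big(|\eta|^p+\E_xJ_r+V^a\big).
\end{equation}
\end{itemize}
\end{theorem}

Theorem~1 of~\cite{ZV19} follows from part~(a). Its boundedness hypothesis gives our standing assumption and~(ii). Its fourth hypothesis gives~(i), provided it is read as in the proof and the examples there: $\{\LL V=0\}\setminus M$ \emph{contains} no forward invariant set. (Mere non-invariance of this set is not enough, as $\dot y_1=y_2$, $\dot y_2=-y_1-y_2$, $\dot y_3=0$ with $V=|y|^2$ shows.) Condition~(ii) already holds if $\liminf_{t\to\infty}|z(t)|<\infty$ almost surely on $\{\tau_r=\infty\}$. The invariance of $M$ is not assumed.

\medskip
{\em Proof.}
By 1) and 2), $V(x(t\wedge\tau))$ is a bounded nonnegative supermartingale. Hence it converges almost surely, and it remains zero once it vanishes.

\smallskip
{\em Step 1. Part (a).}
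Stability follows from $\alpha_1(r)P_x\{\tau_r<\infty\}\le V(x)\le\alpha_2(|y|)$.

Let $\Omega$ be the $\omega$-limit set of a path with $\tau_r=\infty$. We claim that $\Omega$ is almost surely empty or forward invariant. For an open ball $B$ with rational centre and radius, let $h_B(x)$ be the probability that the solution starting at $x$ visits $B$. This function is lower semicontinuous. Indeed, the paths that visit $B$ before time $j$ and before reaching $|x|=j$ form an open set, and after truncation of the coefficients the law of the solution depends weakly continuously on $x$.

Let $E_T$ be the event that the path visits $B$ after time $T\in\mathbb N$. For $t>T$, the Markov property gives $P_x(E_T\,|\,\mathcal F_t)\ge h_B(x(t))$ on $\{\tau_r>t\}$. By L\'evy's zero--one law, the left-hand side tends to the indicator of $E_T$ as $t\to\infty$ through the rationals. So, outside one null set, the following is true for all $B$. If $h_B(x^*)>0$ for some $x^*\in\Omega$, then $B$ is visited at arbitrarily large times, and $\overline B$ meets $\Omega$. The complement of $\Omega$ is a countable union of balls $B$ with $\overline B\cap\Omega=\emptyset$. This proves the claim.

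Assume (i) and (ii), and consider a path with $\tau_r=\infty$ and $v=\lim V(x(t))>0$. Outside a null set, $\Omega$ is nonempty by~(ii). It is then a closed forward invariant subset of $D_r$ on which $V=v$. It\^o's formula gives $\LL V=\Gamma V=0$ on $\Omega$, contrary to~(i). Thus $y(t)\to0$ almost surely on $\{\tau_r=\infty\}$, and asymptotic stability follows.

Conversely, choose $r$ so that $P_x\{y(t)\to0\}\ge1/2$ on $D_r$. Then (i) is clear. Also $P_x(y\to0\,|\,\mathcal F_t)\ge1/2$ on $\{\tau_r>t\}$. By L\'evy's law, $y(t)\to0$ almost surely on $\{\tau_r=\infty\}$, which gives~(ii).

\smallskip
{\em Step 2. Errors caused by the variation of $V$.}
From now on $l\ge1$ and $s=m(p+\kappa)$, so $w^{p+\kappa}$ is a constant multiple of $V^s$. On $D\cap\{\xi\ne0\}$ define
$$
\rho=-\frac{\LL V}{V}+\frac{\Gamma V}{V^2}.
$$
Both terms are nonnegative, and no upper bound for $\rho$ is assumed. For real $\beta$,
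$$
\LL V^\beta=\beta V^\beta\Big(\frac{\LL V}{V}+\frac{\beta-1}{2}\,\frac{\Gamma V}{V^2}\Big).
$$
Consequently, with $C$ depending on $\beta$,
\begin{equation}\label{pow}
|\LL w^\beta|\le Cw^\beta\rho,\qquad \Gamma(w^\beta)\le Cw^{2\beta}\rho,\qquad \LL V^a\le-\tfrac a4V^a\rho .
\end{equation}
Since $a\le m\theta$ and $V$, $\eta$ are bounded on $D$, we also have
\begin{equation}\label{abs}
w^\theta(|\eta|+w)^{p-\theta}\le CV^a .
\end{equation}

Put $Q=w^\theta\Phi$ on $\mathcal O\cap\{\xi\ne0\}$. The product rule, 4) and \eqref{pow} give
$$
\LL Q\le w^\theta|\eta|^{p-\theta}\Big(-c|\eta|^\kappa+C\rho+C\sqrt{|\eta|^\kappa\rho}\Big).
$$
By Young's inequality and \eqref{abs},
\begin{equation}\label{Q}
\LL Q\le-c\,w^\theta|\eta|^{p-\theta+\kappa}+CV^a\rho .
\end{equation}

Next consider a region where $|u|$ is bounded. There 3) and \eqref{pow} yield
$$
\LL u_i=w^{-1}\LL\eta_i+O\big(\rho+\sqrt{w^\kappa\rho}\big),\qquad
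\sigma^T\nabla u_i=w^{-1}\sigma^T\nabla\eta_i+O(\sqrt\rho).
$$
Hence, in such a region, each $H\in C^2(\R^l)$ satisfies
\begin{equation}\label{H}
\begin{gathered}
\LL\big(H(u)\big)=w^{-2}\mathcal AH+O\big(\rho+\sqrt{w^\kappa\rho}\big),\\
|\mathcal AH|\le Cw^{2+\kappa},\qquad \Gamma\big(H(u)\big)\le C(w^\kappa+\rho).
\end{gathered}
\end{equation}

\smallskip
{\em Step 3. Part (b).}
Take a smooth $\chi:\R^l\to[0,1]$ with $\chi=0$ for $|u|\le2$ and $\chi=1$ for $|u|\ge3$. For $\xi\ne0$ set
$$
U=\chi(u)(\Psi+C_1Q)+C_2V^a ,
$$
where the first term is zero outside $\mathcal O$. By 4) and \eqref{Q}, we can fix $C_1$ so that $\LL(\Psi+C_1Q)\le CV^a\rho$. For $2\le|u|\le3$, the function $\Psi+C_1Q$ is $O(w^p)$, and its images under $\LL$ and $\Gamma$ are $O(w^p(w^\kappa+\rho))$ and $O(w^{2p}(w^\kappa+\rho))$. By \eqref{H} and \eqref{abs}, the image of the first term of $U$ under $\LL$ is therefore at most $Cw^{p+\kappa}+CV^a\rho$ for all $u$. For large $C_2$, the last inequality in \eqref{pow} gives
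$$
\LL U\le C_3V^s\quad\text{on }D\cap\{\xi\ne0\}.
$$
Put $U=\Psi$ where $\xi=0$, $\eta\ne0$, and $U=0$ on $M$. Then $U$ is continuous on $D$ and, by \eqref{abs},
\begin{equation}\label{U}
c(|\eta|^p+V^a)\le U\le C(|\eta|^p+V^a).
\end{equation}

We claim that
$$
Y_t=U(x(t\wedge\tau))-C_3\int_0^{t\wedge\tau}V(x(t'))^s\,dt'
$$
is a supermartingale. By It\^o's formula it is a local supermartingale until $\xi$ vanishes. After that time $\xi$ remains zero and $\LL\Psi\le0$, so the same is true until $\eta$ vanishes as well. From then on $Y$ is constant, by Gronwall's lemma, because $|f_\eta|+\|\sigma_\eta\|\le C|\eta|$ on $\{\xi=0\}$. Since $Y$ is continuous and bounded on bounded time intervals, the claim follows by bounded convergence.

Fix $r\le R$. By \eqref{U}, $U\ge c_r>0$ where $|y|=r$. Stopping $Y$ at $\tau_r$, or when the integral first exceeds $\varepsilon$, we obtain for $x\in D_r$
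$$
P_x\{\tau_r<\infty\}\le\frac{U(x)+C_3\varepsilon}{c_r}+P_x\{J>\varepsilon\}.
$$
Thus $(T_s)$ implies stability. Stopping at $\tau_r$ alone gives the upper bound in~\eqref{two}.

It remains to show, without using $(T_s)$, that
\begin{equation}\label{conv}
y(t)\to0\quad\text{almost surely on }\{\tau=\infty,\ J<\infty\}.
\end{equation}
On this event the limit of $V$ is zero. The process $Y$, stopped when the integral exceeds a given integer, is a bounded supermartingale. So $U(x(t))$ also converges on this event. If its limit is positive, then $\liminf|\eta(t)|>0$ by \eqref{U}. From some integer time on, the path then stays in one of the sets $\{x\in D\,|\,|\eta|\ge\max(1/j,2w)\}$, $j\in\mathbb N$. On such a set $\Phi$ is bounded and $\LL\Phi$ is below a negative constant. By Dynkin's formula and the Markov property, staying there forever with $\tau=\infty$ has probability zero. Hence $U\to0$, which proves \eqref{conv}. Together with stability and $(T_s)$, this gives~(b).

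\smallskip
{\em Step 4. Part (c).}
Put $G=\Psi_*-C_4Q$ on $\mathcal O\cap\{\xi\ne0\}$. By 5) and \eqref{Q}, we can fix $C_4$ so large that
$$
\LL G\ge w^{p+\kappa}-CV^a\rho,\qquad\text{and}\qquad G<0\ \text{ for }1<|u|\le2 .
$$
Since $G/w^p\ge c|u|^p-C|u|^{p-\theta}$, there is $K>2$ such that $G\ge2w^p$ for $|u|\ge K$.

Let $\varphi$ be a smooth convex function with $\varphi(t)=0$ for $t\le0$ and $\varphi(t)=t-1$ for $t\ge2$. Define $F_1=w^p\varphi(G/w^p)$ for $|u|>1$ and $F_1=0$ for $|u|<2$. The two definitions agree on the overlap. The function $(g,v)\mapsto v\varphi(g/v)$ is convex for $v>0$. Its derivative in $g$ lies in $[0,1]$, and its derivative in $v$ lies in $[-1,0]$. Discarding the nonnegative second-order terms, we get
$$
\LL F_1\ge w^{p+\kappa}\,\mathbf 1_{\{|u|\ge K\}}-CV^a\rho .
$$

Let $r_*$ and $H$ be given by 6) for this $K$. Multiplying $H$ by a cut-off function equal to one near $\{|u|\le K\}$, we may assume that it has compact support. For $F_2=w^pH(u)$, formulas \eqref{pow} and \eqref{H} give
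$$
\LL F_2=w^{p-2}\mathcal AH+w^p\,O\big(\rho+\sqrt{w^\kappa\rho}\big).
$$
Hence, on $D_{r_*}\cap\{\xi\ne0\}$,
$$
\LL F_2\ge\tfrac12w^{p+\kappa}-Cw^{p+\kappa}\,\mathbf 1_{\{|u|\ge K\}}-CV^a\rho .
$$
Choosing first $C_5$ and then $C_6$ large, we find that $F=C_5F_1+F_2-C_6V^a$ satisfies $\LL F\ge cV^s$ on this set. Since $(t-1)^+\le\varphi(t)\le t^+$, we also have
\begin{equation}\label{F}
c|\eta|^p-CV^a\le F\le C(|\eta|^p+V^a).
\end{equation}

The function $F$ extends continuously by zero on $M$, and by $C_5\Psi_*$ where $\xi=0$, $\eta\ne0$. At the latter points $\LL\Psi_*\ge0$. As in Step~3, it follows that for $r\le r_*$ and $x\in D_r$
\begin{equation}\label{sub}
F(x)+c\,\E_x\int_0^{t\wedge\tau_r}V(x(t'))^s\,dt'\le\E_xF(x(t\wedge\tau_r)).
\end{equation}
Thus $\E_xJ_r\le C(r^p+\alpha_2(r)^a)$ with $C$ independent of $r$, and
$$
P_x\{J>\varepsilon\}\le P_x\{\tau_r<\infty\}+C\varepsilon^{-1}\big(r^p+\alpha_2(r)^a\big).
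$$
If $M$ is stable in probability, we take the supremum over $D_\delta$, let $\delta\to0$ and then $r\to0$. This gives $(T_s)$. In view of~(b), the three properties are equivalent.

Finally, $J_r<\infty$ almost surely. By \eqref{conv} and \eqref{F}, $F(x(t))\to0$ on $\{\tau_r=\infty\}$. Letting $t\to\infty$ in \eqref{sub}, we obtain $F(x)+c\,\E_xJ_r\le CP_x\{\tau_r<\infty\}$. With \eqref{F}, this is the lower bound in~\eqref{two}.
$\square$

\medskip
{\em Example.} Consider the following system, which has no linear part:
$$
d\xi=-\xi^9dt,\qquad d\eta=(\xi^6-\eta^3)\,dt+b\eta^2dW,\qquad b\ne0 .
$$
Take $V=\xi^2$, $m=\theta=1$, $\kappa=2$ and $p=1+2/b^2$. Then 3) holds, and
$$
\LL|\eta|^q=q|\eta|^{q+2}\Big(\tfrac12(q-p)b^2+\xi^6/\eta^3\Big).
$$
So 4) and 5) hold for large $\mu$, with $\Phi=|\eta|^{p-1}$ and $\Psi=\Psi_*=|\eta|^p$. Condition~6) follows from $\mathcal Ae^{\gamma u}=\gamma w^4e^{\gamma u}(\mu^{-3}-u^3+\gamma b^2u^4/2)$ with large $\gamma$.

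Here $V(x(t))=(\xi(0)^{-8}+8t)^{-1/4}$ and $s=p+2$. If $s>4$, then $(T_s)$ holds. If $s\le4$ and $\xi(0)\ne0$, then $J=\infty$ on $\{\tau=\infty\}$, so stability and $(T_s)$ cannot both hold. By Theorem~1(c), the origin is asymptotically stable in probability for $b^2<2$ and is unstable for $b^2\ge2$.

Without the term $\xi^6$, the function $\xi^2+|\eta|^{p-1}$ shows asymptotic stability in probability for every $b\ne0$. Thus 6) cannot be omitted from part~(c).

\section{Stability by the first approximation}

Let $\sigma_{\eta,j}$ be the columns of $\sigma_\eta$. Suppose that, for some constant matrices $A,B_1,\dots,B_k$ and some $m,\beta>0$,
\begin{equation}\label{lin}
|f_\eta-A\eta|+\sum_{j=1}^k|\sigma_{\eta,j}-B_j\eta|\le C\big(V^m+|\eta|^{1+\beta}\big)\quad\text{on }D .
\end{equation}
Let $S_t$ be the fundamental matrix and $\LL_0$ the generator of $d\eta=A\eta\,dt+\sum_jB_j\eta\,dW_j$. The moment Lyapunov function
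$$
\Lambda(q)=\lim_{t\to\infty}t^{-1}\log\E\|S_t\|^q,\qquad q\ge0,
$$
exists by subadditivity and is convex by H\"older's inequality. Also $\Lambda(0)=0$.

\begin{theorem}\label{first}
Let 1), 2) and \eqref{lin} hold.
\begin{itemize}
\item[(a)] If $\Lambda(q)<0$ and $(T_{mq})$ holds for some $q>0$, then $M$ is asymptotically stable in probability.
\item[(b)] Let $\Lambda<0$ on $(0,p)$ and $\Lambda(p)=0$, where $p>0$. Let $A,B_1,\dots,B_k$ have no common invariant subspace other than $\{0\}$ and $\R^l$. Assume also that either $p>2$, or the vector fields induced on the unit sphere by $A-\frac12\sum_jB_j^2$, $B_1,\dots,B_k$ and their iterated Lie brackets span every tangent space (this is automatic for $l=1$). Then $(T_{mp})$ is sufficient for asymptotic stability in probability of $M$. If 6) holds with $\kappa=0$, it is also necessary for stability in probability.
\end{itemize}
\end{theorem}

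{\em Proof.}
Condition 3) holds with $\kappa=0$. We may increase $\mu\ge1$ and, by the remark after Definition~3, decrease $R\le1$. Let $g(\eta)$ be positive, of class $C^2$ and homogeneous of degree $q$ on $\R^l\setminus\{0\}$. By \eqref{lin}, $g$ has order $q$, and on $\mathcal O$
\begin{equation}\label{pert}
|\LL g-\LL_0g|\le C|\eta|^q\big(V^m/|\eta|+|\eta|^\beta\big)\le C|\eta|^q(\mu^{-1}+R^\beta),
\end{equation}
where $C$ does not depend on $\mu$ and $R$. Write $P_tg(\eta)=\E g(S_t\eta)$. All moments of $S_t$ and $S_t^{-1}$ are bounded on bounded time intervals. So we can differentiate under the expectation, and
\begin{equation}\label{dyn}
\LL_0\int_0^TP_tg\,dt=P_Tg-g .
\end{equation}

(a) By convexity, $\Lambda(q/2)<0$. Choose $T$ with $\E\|S_T\|^b\le1/2$ for $b=q$ and $b=q/2$, and put $g_b(\eta)=\int_0^T\E|S_t\eta|^b\,dt$. This is the classical construction from~\cite{Kh12}. By \eqref{dyn} and \eqref{pert}, $\LL g_b\le-|\eta|^b/4$ on $\mathcal O$ for large $\mu$ and small $R$. Theorem~1(b) applies with $p=q$, $\Psi=g_q$ and $\Phi=g_{q/2}$.

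(b) Fix $q>0$. For a probability measure $\pi$ on the unit sphere, define a measure $\pi'$ by
$$
\int h\,d\pi'=\int\E\Big[|S_1^Tv|^q\,h\big(S_1^Tv/|S_1^Tv|\big)\Big]\pi(dv).
$$
The map that sends $\pi$ to the normalization of $\pi'$ is weakly continuous. By the Schauder--Tychonoff theorem, $\pi'=e^\lambda\pi$ for some $\pi$ and $\lambda$. Then $g(\eta)=\int|v^T\eta|^q\pi(dv)$ satisfies $P_1g=e^\lambda g$. Therefore
$$
g_q=\int_0^1e^{-\lambda t}P_tg\,dt
$$
satisfies $P_tg_q=e^{\lambda t}g_q$ for all $t\ge0$.

The function $g_q$ again has the form $\int|v^T\eta|^q\tilde\pi(dv)$ with a finite nonzero measure $\tilde\pi$ on the sphere. Its zero set is thus a proper subspace. This subspace is almost surely preserved by $S_t$, and hence by $A$ and all $B_j$. So it is trivial. It follows that $g_q$ is comparable with $|\eta|^q$ and that $\lambda=\Lambda(q)$. Applying \eqref{dyn} to smooth homogeneous approximations of $g_q$, we obtain $\LL_0g_q=\Lambda(q)g_q$ in the sense of distributions.

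For $q\ge2$, the integral formula shows that $g_q\in C^2$. For any $q$, the restriction of $g_q$ to the sphere is annihilated by an operator
$$
\tfrac12\sum_{j=1}^kY_j^2+Y_0+\sum_{j=1}^kc_jY_j+c_0 ,
$$
where $Y_0,\dots,Y_k$ are the induced vector fields and $c_0,\dots,c_k$ are smooth. H\"ormander's theorem~\cite{Ho67} states that such an operator is hypoelliptic under the bracket condition. In that case $g_q$ is smooth off the origin.

Choose $0<\theta<\min\{1,\beta,p\}$, with $p-\theta\ge2$ if $p>2$. By convexity, $\Lambda(p-\theta)<0<\Lambda(p+\theta)$. For large $\mu$ and small $R$, \eqref{pert} gives on $\mathcal O$
$$
\begin{gathered}
\LL g_{p-\theta}\le-c|\eta|^{p-\theta},\qquad \LL g_{p+\theta}\ge c|\eta|^{p+\theta},\\
|\LL g_p|\le C\big(w^\theta|\eta|^{p-\theta}+|\eta|^{p+\theta}\big).
\end{gathered}
$$
Put $\Phi=g_{p-\theta}$, $\Psi=g_p-C_7g_{p+\theta}$ and $\Psi_*=g_p+C_7g_{p+\theta}$ with large $C_7$. Decrease $R$ so that $\Psi\ge g_p/2$. Then 4) and 5) hold, and Theorem~1 applies.
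$\square$

\medskip
For analytic systems with compact $D$, a condition of the Barbashin--Krasovskii type already yields the test with some finite exponent.

\begin{theorem}\label{anal}
Let 1) and 2) hold, let $D$ be compact and semianalytic, and let $f,\sigma,V$ be real analytic near $D$. Suppose that there is no initial point with $\xi\ne0$, $|y|<R$ for which $V(x(t\wedge\tau))$ is almost surely constant in $t$. Then for each $r<R$ there is $s_0$ such that $(T_s)$, with $r$ in place of $R$, holds for all $s>s_0$. If, in addition, \eqref{lin} holds and $\Lambda(q)<0$ for some $q>s_0/m$, then $M$ is asymptotically stable in probability.
\end{theorem}

{\em Proof.}
Let $\mathcal S_j$ denote differentiation along the $j$-th column of $\sigma$. Let $\mathcal I$ consist of the functions $\phi$, analytic near $D$, such that $\sup_{x\in D}\E_x\int_0^\tau|\phi|^q\,dt<\infty$ for some $q>0$, and hence for all larger $q$. Dynkin's formula for $V$ and $V^2$ shows that $\LL V$ and all $\mathcal S_jV$ belong to $\mathcal I$.

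Let $\phi\in\mathcal I$, $\chi=\mathcal S_j\phi$ and $\psi=\LL\phi$. For even $N\ge4$, the product rule and Young's inequality give on $D$
$$
\begin{aligned}
\LL(\phi^2\chi^N)&\ge\chi^{N+2}-C|\phi|\chi^{N-2}\ge\tfrac12\chi^{N+2}-C|\phi|^{(N+2)/4},\\
\LL(\phi\psi^{N+1})&\ge\psi^{N+2}-C\big(|\phi|+\sqrt{\Gamma\phi}\big)|\psi|^{N-1}\\
&\ge\tfrac12\psi^{N+2}-C\big(|\phi|+\sqrt{\Gamma\phi}\big)^{(N+2)/3}.
\end{aligned}
$$
Dynkin's formula with large $N$ shows first that all $\mathcal S_j\phi\in\mathcal I$, and then that $\LL\phi\in\mathcal I$. So $\mathcal I$ contains the smallest family $\mathcal G$ that includes $\LL V$ and all $\mathcal S_jV$ and is closed under $\LL$ and all $\mathcal S_j$.

The ring of analytic germs at a point of $D$ is Noetherian. Hence finitely many members of $\mathcal G$, among them $\LL V$ and $\mathcal S_jV$, generate the same ideal of germs as $\mathcal G$. On some neighbourhood of the point, their images under $\LL$ and $\mathcal S_j$ are combinations of them with analytic coefficients. By the product rule, so is every member of $\mathcal G$ on the same neighbourhood.

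Cover $D$ by finitely many such neighbourhoods, and let $Z$ be the sum of the squares of all the generators. Then $Z\in\mathcal I$ and $\LL Z\le CZ$ on $D$. If $Z(x)=0$, Gronwall's lemma gives $Z(x(t\wedge\tau))=0$, so $V(x(t\wedge\tau))$ is constant. Therefore $V$ vanishes at every zero of $Z$ in $D_r$.

For analytic functions on a compact semianalytic set, such an inclusion of zero sets implies $V^L\le CZ$ for some $L$. This is \L ojasiewicz's inequality~\cite[Theorem~6.4]{BM88}. Hence $\sup_{x\in D_r}\E_x\int_0^{\tau_r}V^{s_0}dt<\infty$ for some $s_0$. For $s>s_0$ we have
$$
J_r\le\Big(\sup_{t\le\tau_r}V\Big)^{s-s_0}\int_0^{\tau_r}V^{s_0}dt,\qquad
P_x\Big\{\sup_{t\le\tau_r}V>\varepsilon\Big\}\le V(x)/\varepsilon .
$$
This gives $(T_s)$. The last assertion follows from Theorem~2(a).
$\square$

\section{Stabilization of a satellite under a random axial torque}

We add a torque about the third axis to the model of~\cite[Section~4]{ZV19}:
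$$
\begin{aligned}
d\omega_1&=\Big(\tfrac{A_2-A_3}{A_1}\omega_2\omega_3+u_1\Big)dt+\sigma_0\omega_1\,dW_1,\\
d\omega_2&=\Big(\tfrac{A_3-A_1}{A_2}\omega_1\omega_3+u_2\Big)dt+\sigma_0\omega_2\,dW_1,\\
d\omega_3&=\tfrac{A_1-A_2}{A_3}\omega_1\omega_2\,dt+d\Theta,\qquad d\nu=(\nu\times\omega)\,dt .
\end{aligned}
$$
Here $\omega$ is the angular velocity, $\nu$ is a unit vector fixed in space, and $A_i$ are the moments of inertia. The state space is $X=\R^3\times S^2$. We take the Lyapunov function and the form of the feedback from~\cite{ZV19}:
$$
\begin{gathered}
2V=A_1\omega_1^2+A_2\omega_2^2+\nu_1^2+\nu_2^2,\\
u_1=\omega_2\omega_3-\nu_2\nu_3/A_1-(h_1+\sigma_0^2/2)\,\omega_1,\\
u_2=-\omega_1\omega_3+\nu_1\nu_3/A_2-(h_2+\sigma_0^2/2)\,\omega_2 .
\end{gathered}
$$
Then $\LL V=-A_1h_1\omega_1^2-A_2h_2\omega_2^2$. Let $\xi=(\omega_1,\omega_2,\nu_1,\nu_2)$ and $R=1/2$, so that $\nu_3^2\ge3/4$ on $D$. In both cases below, explosion before $\tau$ is clearly impossible.

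\smallskip
{\em Unbounded spin.}
Let $d\Theta=b\,dW_2$ with $b\ne0$, and let $h_1,h_2$ be positive constants. Take $y=\xi$ and $z=(\omega_3,\nu_3)$. Dynkin's formula gives $\E_x\int_0^\tau(\omega_1^2+\omega_2^2)\,dt<\infty$. So $\omega_3-bW_2$ converges on $\{\tau=\infty\}$. On this event $\omega_3$ is unbounded, and the theorem of~\cite{ZV19} does not apply. However, $\liminf|\omega_3|=0$, which gives~(ii).

On a forward invariant subset of $D\cap\{\LL V=0\}$ we have $\omega_1=\omega_2=0$. The first two equations then give $\nu_1\nu_3=\nu_2\nu_3=0$, so $V=0$. This proves~(i). By Theorem~1(a), the set $\{\xi=0\}$ is asymptotically stable in probability.

\smallskip
{\em An exact threshold for stopping the spin.}
Let $\sigma_0=0$, and let the damping be cubic, $h_i=\omega_i^2$. Suppose that
$$
d\Theta=-k_0\omega_3\,dt+b\,\omega_3\,dW_2+b_0\sum_{i=1}^4\xi_i\,dW_{2+i},\qquad k_0>0,\quad b\,b_0\ne0 .
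$$
This describes fluctuating friction and a noisy cross-coupling from the attitude errors. Now $\eta=\omega_3$ and $z=\nu_3$, so $V$ is only semidefinite in $y$. Conditions \eqref{lin} and \eqref{nondeg} hold with $m=1/2$ and $\kappa=0$. Further,
$$
\Lambda(q)=q\big(\tfrac12(q-1)b^2-k_0\big),\qquad p=1+2k_0/b^2 .
$$
By Theorem~2(b), stability is decided by $(T_{p/2})$.

The process $V$ has no martingale part, and $\dot V=-A_1\omega_1^4-A_2\omega_2^4\ge-CV^2$. For an upper bound, put $\varpi^2=\omega_1^2+\omega_2^2$ and $I=\nu_3(A_1\omega_1\nu_2-A_2\omega_2\nu_1)$. On $D$,
$$
\dot I=-\nu_3^2(\nu_1^2+\nu_2^2)+O(\varpi|\xi|)\le-cV+C\varpi^2 .
$$
Hence $\frac{d}{dt}(VI)\le-cV^2+C\varpi^4$. For small $\varepsilon>0$, the function $\tilde V=V+\varepsilon VI$ lies between $V/2$ and $2V$ and satisfies $d\tilde V/dt\le-c\tilde V^2$. Thus, for $V_0=V(x(0))>0$ and $t<\tau$,
$$
\frac{c}{V_0^{-1}+t}\le V(x(t))\le\frac{C}{V_0^{-1}+t}.
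$$
If $s>1$, then $J\le CV_0^{s-1}$ and $(T_s)$ holds. If $s\le1$, then $J=\infty$ on $\{\tau=\infty\}$, so stability and $(T_s)$ cannot both hold.

We conclude that the set $\{\omega=0,\ \nu_1=\nu_2=0\}$ is asymptotically stable in probability if $b^2<2k_0$, and is not stable in probability if $b^2\ge2k_0$. The threshold is the same for every $b_0\ne0$, however small. On $\{\xi=0\}$, by contrast, the spin decays exponentially almost surely for all $b$.

\section{Conclusions}

The stochastic Barbashin--Krasovskii theorem of~\cite{ZV19} remains valid when boundedness is weakened to the non-escape condition~(ii). With a semidefinite Lyapunov function, asymptotic stability of the reduced system is no longer enough, and the speed at which $V$ decays matters. Under conditions 1)--4), the test $(T_{m(p+\kappa)})$ is sufficient for asymptotic stability in probability. Under 1)--6), it is necessary and sufficient. We have not treated reduced systems without power-like Lyapunov functions, and we claim no necessity for degenerate forcing.

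\end{document}
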